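# The strength of flow cover inequalities for metric capacitated facility location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the worst-case integrality gap that generalized flow cover inequalities leave in capacitated facility location with metric transportation costs and splittable demands. On every finite metric space, this gap is governed by one geometric parameter, which measures how well the space can be partitioned at random. The same parameter governs the gap left by all cuts derived from a single aggregation of the original constraints, so no lifting procedure for single-node flow models improves the worst case by more than a constant factor. The worst gap is $\Theta(\log n)$ on $n$ points and $\Theta(\sqrt m)$ in $m$-dimensional Euclidean space. It is bounded in the plane and on planar graphs. For fixed $\varepsilon>0$, a logarithmic gap survives all cuts derived from $n^{1-\varepsilon}$ aggregations at once. It also survives branch-and-cut with these cuts and branching on the binary variables, unless the tree has at least $2^{\lfloor n^{1-\varepsilon}\rfloor}$ leaves.

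## 1. Introduction

Flow cover inequalities are among the standard cutting planes for problems with fixed charges. They were introduced by Padberg, Van Roy and Wolsey [22] and generalized by Van Roy and Wolsey [23]. Gu, Nemhauser and Savelsbergh [12] showed how to lift them efficiently and tested them on, among other problems, capacitated facility location. Their evidence is computational. It leaves open how good a bound these cuts guarantee, and how much more could be gained from better lifting or from a complete description of the single-node flow polytope.

For facility location with one client, Carnes and Shmoys [6] proved that flow cover inequalities reduce the integrality gap to 2. With many clients, the known result is negative. Kolliopoulos and Moysoglou [18], answering a question of Levi, Shmoys and Swamy [20], showed that the flow cover and effective capacity inequalities of Aardal, Pochet and Wolsey [1] leave an unbounded gap, even on a metric space with two points. An, Singh and Svensson [3] then obtained a constant gap on all metrics with a different relaxation, built from multicommodity flow problems; see also Kao [16]. The inequalities treated in [18], however, do not include the generalized flow covers of [23] and [12], which also use outflow arcs. We know of no earlier guarantee for these with many clients, even in the plane.

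We answer both questions in the worst case, for metric costs and splittable demands. We associate a number $\tau(V)$ with each finite metric space $V$ and prove the following.

* With generalized flow cover inequalities, every instance on $V$ has gap at most $80\,\tau(V)$, whatever its capacities, demands and opening costs.
* With all cuts that can be derived from one aggregation of the original constraints, the worst gap on $V$ is still at least $\tau(V)/4$.

Thus the gap is bounded on the Euclidean plane and on planar graphs, while its worst value on $n$ points is $\Theta(\log n)$. We also show that a logarithmic gap persists when cuts may use $n^{1-\varepsilon}$ aggregations simultaneously, and after exponentially many branchings on single variables.

These results concern the strength of cuts and do not improve the best approximation ratio for the problem. The lower bounds do not cover cuts obtained by aggregating earlier cuts that came from different relaxations.

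Aggregation closures were studied for packing and covering problems by Bodur et al. [5]. The closest precedent for our lower bounds is due to Li [21]. He placed slightly more demand than one facility can serve at each vertex of an expander, and obtained a logarithmic gap for his rectangle relaxation of capacitated $k$-median. We use the same kind of instance, but our fractional points have to satisfy every aggregation cut.

Section 2 defines the relaxations, and Section 3 defines $\tau$ and states the main theorem. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 treats multi-row cuts and branching. The Appendix proves a rounding lemma that is essentially known.

## 2. Flow cover inequalities and aggregated relaxations

Let $(V,c)$ be a finite metric space, whose points we call *sites*. An instance on $V$ has a set $F$ of facilities and a nonempty set $D$ of clients, each located at a site. Several may share a site, and we use the same letter for a facility or client and for its site. Facility $i$ has capacity $u_i>0$ and opening cost $f_i\ge0$. Client $j$ has demand $d_j>0$, and shipping one unit from $i$ to $j$ costs $c_{ij}=c(i,j)$.

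We write $y(L)=\sum_{i\in L}y_i$, $x(I,J)=\sum_{i\in I,j\in J}x_{ij}$, and so on. Let $X_0$ be the set of $(x,y)$ with $y\in\{0,1\}^F$ and

$$x(i,D)\le u_iy_i,\qquad 0\le x_{ij}\le d_jy_i,\qquad i\in F,\ j\in D. \tag{1}$$

The problem is to minimize $f\cdot y+c\cdot x$ over the points of $X_0$ that satisfy

$$x(F,j)=d_j,\qquad j\in D. \tag{2}$$

We consider only feasible instances and denote the optimal value by OPT. The linear programming relaxation $P_{LP}$ is given by (1), (2) and $0\le y\le1$.

Summing (2) over $J\subseteq D$ gives a single-node flow model with flows $x(i,J)\le u_iy_i$. For disjoint $C,L\subseteq F$ with $\lambda=d(J)-u(C)>0$, consider the inequality

$$\lambda\le\lambda\,y(L)+x\big(F\setminus(C\cup L),J\big). \tag{3}$$

This is the generalized flow cover inequality of [23] for the row $-x(F,J)\le-d(J)$, with $C^+=\emptyset$, $C^-=C$ and an arbitrary set $L^-=L$. It is also implied by the lifted flow cover inequality of [12, Theorem 8], if $C^+$ is taken to be one artificial arc with a large constant flow. Let $P_{FC}$ be the set of points of $P_{LP}$ that satisfy all inequalities (3).

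Next, we define the strongest relaxation available from $k$ aggregated rows. For a family $\Phi$ of vectors $\Phi_j\in R^k$, $j\in D$, let

$$X(\Phi)=\Big\{(x,y)\in X_0:\ \sum_{j\in D}\big(x(F,j)-d_j\big)\Phi_j=0\Big\},\qquad P_k=\bigcap_\Phi \mathrm{conv}\,X(\Phi).$$

An inequality valid for some $X(\Phi)$ is called a *$k$-row cut*. Note that $X(\Phi)$ retains all constraints (1). Hence every single-node flow model obtained from one linear combination of (1) and (2) is a relaxation of some $X(\Phi)$ with $k=1$. All its valid inequalities, however they are lifted, are 1-row cuts.

**Proposition 1.** *For every $k\ge1$, $P_k\subseteq P_1\subseteq P_{FC}$.*

*Proof.* The first inclusion is clear, and unit vectors $\Phi$ show that $P_1\subseteq P_{LP}$. Let $\Phi$ be the incidence vector of $J$ and let $(x,y)\in X(\Phi)$. If a facility of $L$ is open, (3) holds. Otherwise $L$ ships nothing and $C$ ships at most $u(C)$, so (3) follows from $x(F,J)=d(J)$. □

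*Example 1.* Take one client of demand $M+1$ and two facilities of capacity $M\ge1$, with opening costs 0 and 1, all at one site. Then $\mathrm{OPT}=1$ and the LP value is $1/M$. With $C=\{1\}$ and $L=\{2\}$, inequality (3) reads $y_2\ge1$ and closes the gap.

The *gap* of a relaxation is OPT divided by its optimal value, with $0/0=1$. Let $\mathrm{gap}_{FC}(V)$ and $\mathrm{gap}_k(V)$ be the suprema of the gaps of $P_{FC}$ and $P_k$ over all instances on $V$.

## 3. Random partitions and the main theorem

A partition *separates* two sites if they lie in different parts. For $A\subseteq V$, let $B_A(v,\Delta)=\{w\in A:c(v,w)\le\Delta\}$.

**Definition 1.** *Let $\alpha\ge1$. The space $V$ is $\alpha$-separable if the following holds for all $\Delta>0$, $A\subseteq V$ and $\omega\in R_+^A$ such that*

$$\omega\big(B_A(v,\Delta)\big)\le1/\alpha\qquad\text{for all }v\in A. \tag{4}$$

*There is a random partition of $A$ into sets $R$ with $\omega(R)\le1$ that separates each pair $v,w\in A$ with probability at most $\alpha\,c(v,w)/\Delta$. We let $\tau(V)$ be the infimum of such $\alpha$.*

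Partitioning problems of this kind arise in the rounding of spreading metrics, see Even et al. [10]. The property in Definition 1 is preserved when $\alpha$ increases.

**Theorem 1.** *For every finite metric space $V$,*

$$\tau(V)/4\ \le\ \mathrm{gap}_1(V)\ \le\ \mathrm{gap}_{FC}(V)\ \le\ 80\,\tau(V).$$

The middle inequality follows from Proposition 1. The other two follow from Theorems 2 and 3 below, together with $\mathrm{gap}_1(V)\ge1$. Consequently, on any metric space, all families of 1-row cuts that imply (3) have the same worst-case gap to within a factor of 320.

To estimate $\tau$, call $V$ *$\sigma$-decomposable*, for $\sigma\ge1$, if for every $\Delta>0$ it has a random partition into sets of diameter at most $\Delta$ that separates each pair $v,w$ with probability at most $\sigma c(v,w)/\Delta$. In that case $\tau(V)\le\sigma$, since each part, restricted to $A$, lies in a ball $B_A(v,\Delta)$. We use without proof that the following spaces are $\sigma$-decomposable.

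| Finite metric spaces | $\sigma$ | Source |
|---|---|---|
| with $n\ge2$ points | $O(\log n)$ | [4] |
| contained in Euclidean $R^m$ | $O(\sqrt m)$ | [8] |
| of doubling dimension at most $m$, $m\ge 1$ | $O(m)$ | [13], [11] |
| given by shortest paths in a weighted graph with no $K_r$ minor | $O(\log r)$ | [9] |

**Corollary 1.** *Over these four classes, the suprema of $\mathrm{gap}_{FC}$ and of $\mathrm{gap}_1$ are $\Theta(\log n)$, $\Theta(\sqrt m)$, $\Theta(m)$ and $\Theta(\log r)$, respectively. In particular, $P_{FC}$ has bounded gap in the Euclidean plane and on planar graphs.*

*Proof.* The upper bounds follow from Theorem 1. By Theorem 4 below, $\mathrm{gap}_1(\{0,1\}^m)$ is $\Omega(m)$ under the Hamming metric and $\Omega(\sqrt m)$ under the Euclidean metric. The cube has $2^m$ points, so its doubling dimension is at most $m$ and its graph has no $K_r$ minor for $r>2^m$. □

## 4. The upper bound for flow cover inequalities

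Fractional solutions in which all opening variables are small can be rounded without any cuts. The following lemma is essentially due to Abrams et al. [2]. It is proved in the Appendix.

**Lemma 1.** *If $(z,\hat y)\in P_{LP}$ and $\hat y_i\le1/4$ for all $i$, then a feasible solution of cost at most $12(f\cdot\hat y+c\cdot z)$ can be found in polynomial time.*

Let $V$ be $\alpha$-separable and let $(x,y)\in P_{FC}$. Define

$$S=\{i\in F:\ y_i>1/(16\alpha)\},\qquad \hat y_i=\begin{cases}1& i\in S\\ 4\alpha y_i& i\notin S.\end{cases}$$

As in [3], we open $S$ and look for a partial assignment to $S$ whose residual instance satisfies the hypothesis of Lemma 1. The best such assignment is given by the linear program

$$\begin{aligned}\min\ & c\cdot z\\ \text{s.t. }& z(F,j)=d_j,\quad z\ge0 && j\in D &&\text{(5a)}\\ & z_{ij}\le\hat y_i\,z(F\setminus S,j) && i\notin S,\ j\in D &&\text{(5b)}\\ & z(i,D)\le u_i\hat y_i && i\in F. &&\text{(5c)}\end{aligned}$$

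We bound its dual by a combination of flow cover inequalities. The dual defines a Lipschitz function on $V$, and near each site we partition the space at a scale proportional to the value of that function. Lee and Naor [19] use random partitions in a similar way to extend Lipschitz functions.

**Lemma 2.** *The program (5) is feasible and its value is at most $\frac{20}{3}\alpha\,c\cdot x$.*

*Proof.* For $\pi\in R^F_+$, let

$$\Lambda(\pi)=\min\Big\{\sum_{i,j}(c_{ij}+\pi_i)z_{ij}:\ z\text{ satisfies (5a), (5b)}\Big\}-\sum_i\pi_iu_i\hat y_i.$$

By linear programming duality, it suffices to show that $\Lambda(\pi)\le\frac{20}3\alpha\,c\cdot x$ for all $\pi\ge0$.

First, we bound $\Lambda(\pi)$ in terms of a function on $V$. Since (1) and (2) imply $\hat y(F)\ge y(F)\ge1$, we may define

$$p(v)=\min\big\{t:\ \hat y(\{i:\ c(i,v)+\pi_i\le t\})\ge1\big\},\qquad v\in V.$$

Then $p\ge0$, $|p(v)-p(w)|\le c(v,w)$, and $p(i)\le\pi_i$ for $i\in S$.

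For a client $j$, let $N=\{i:c_{ij}+\pi_i\le p(j)\}$. If $N$ meets $S$, send all of $d_j$ from one facility of $N\cap S$. Otherwise, set $z_{ij}=d_j\hat y_i/\hat y(N)$ for $i\in N$. In both cases (5a) and (5b) hold, and client $j$ contributes at most $d_jp(j)$ to the objective in the definition of $\Lambda(\pi)$.

Let $\mu_v$ be the total demand at site $v$ minus the total capacity of the facilities of $S$ at $v$. It may be negative. Since $u_i\hat y_i\ge4x(i,D)$ for $i\notin S$, we obtain

$$\Lambda(\pi)\le\sum_{v\in V}\mu_vp(v)-4\sum_{i\notin S}\pi_i\,x(i,D). \tag{6}$$

Second, we apply flow cover inequalities within the sets

$$A_t=\{v\in V:\ t<p(v)\le2t\},\qquad t>0.$$

For $R\subseteq A_t$, let $L(R)$ be the set of facilities $i\notin S$ located in $R$ with $\pi_i\le t/2$, and put $\omega(R)=4y(L(R))=\hat y(L(R))/\alpha$. If $v\in A_t$, every facility $i\in L(B_{A_t}(v,t/2))$ has $c(i,v)+\pi_i\le t<p(v)$. By the definition of $p(v)$, condition (4) holds with $\Delta=t/2$. Hence $A_t$ has a random partition into sets $R$ with $y(L(R))\le1/4$ that separates $v$ and $w$ with probability at most $2\alpha c(v,w)/t$.

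For a part $R$, let $J$ be the set of clients in $R$, let $C$ be the set of facilities of $S$ in $R$, and let $L=L(R)$. Then $\lambda=\mu(R)$. If $\mu(R)>0$, inequality (3) gives

$$\tfrac34\,\mu(R)\le\sum_{i\notin R,\ j\in R}x_{ij}+\sum_{i\in R,\ i\notin S,\ \pi_i>t/2}x(i,D). \tag{7}$$

If $\mu(R)\le0$, then (7) is trivial. We sum over the parts and take expectations. With brackets denoting indicators, this gives

$$\tfrac34\,\mu(A_t)\le\sum_{i,j}x_{ij}\Big([j\in A_t,\ i\notin A_t]+[j\in A_t]\frac{2\alpha c_{ij}}t\Big)+\sum_{i\notin S}x(i,D)\,[i\in A_t,\ t<2\pi_i]. \tag{8}$$

Finally, we integrate (8) over $t>0$. A site $v$ belongs to $A_t$ exactly when $p(v)/2\le t<p(v)$, so the left side integrates to $\frac38\sum_v\mu_vp(v)$. The terms on the right are bounded as follows.

* If $j\in A_t$ and $i\notin A_t$, then $p(i)\le t<p(j)$ or $p(j)/2\le t<p(i)/2$. At most one of these intervals is nonempty, and its length is at most $c_{ij}$.
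* The integral of $[j\in A_t]/t$ is at most $\ln2$.
* The last indicator is that of the interval $[p(i)/2,\min\{p(i),2\pi_i\})$. Its left endpoint is at least half its right endpoint, so its length is at most $\pi_i$.

Therefore

$$\sum_v\mu_vp(v)\le\tfrac83(1+2\alpha\ln2)\,c\cdot x+\tfrac83\sum_{i\notin S}\pi_i\,x(i,D).$$

Substituting in (6) and using $1+2\alpha\ln2\le\frac52\alpha$ completes the proof. □

**Theorem 2.** *If $V$ is $\alpha$-separable, then for every instance on $V$ and every $(x,y)\in P_{FC}$,*

$$\mathrm{OPT}\le48\alpha\,f\cdot y+80\alpha\,c\cdot x.$$

*Proof.* Let $z$ be optimal for (5). Open $S$, at cost at most $16\alpha\sum_{i\in S}f_iy_i$, and keep the shipments $z_{ij}$ with $i\in S$. Consider the residual instance with facilities $F\setminus S$ and demands $z(F\setminus S,j)$, omitting clients with no residual demand. By (5b) and (5c), the restriction of $(z,\hat y)$ to this instance satisfies the hypothesis of Lemma 1. The combined solution costs at most $48\alpha f\cdot y+12\,c\cdot z$, and Lemma 2 gives the result. □

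The proof also shows how to find the cuts that are needed without solving the exact separation problem. The next statement is the kind of oracle used with the ellipsoid method in [7] and [3].

**Corollary 2.** *Suppose that the data are rational, $V$ is $\sigma$-decomposable, and the corresponding partitions can be sampled in polynomial time. There is a randomized polynomial algorithm that, given $(x,y)\in P_{LP}$, returns with probability at least $1/2$ either a violated inequality (3) or a feasible solution of cost at most $320\sigma(f\cdot y+c\cdot x)$.*

*Proof.* Put $\alpha=4\sigma$ and solve (5). If its value is at most $\frac{20}3\alpha\,c\cdot x$, round as in Theorem 2. Otherwise the dual yields $\pi$ with $\Lambda(\pi)>\frac{20}3\alpha\,c\cdot x$.

Let $\Delta_t$ be the integer power of 2 in $(t/4,t/2]$. At most $2|V|$ values of $\Delta_t$ occur with $A_t\ne\emptyset$. Sample a partition of $V$ for each of them and restrict it to $A_t$. Every part $R$ has diameter at most $t/2$, so $y(L(R))\le1/4$. As $t$ varies, only polynomially many inequalities (3) arise in (7), and we test them all.

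The quantity

$$\int_0^\infty\sum_{i,j}x_{ij}\,[i,j\text{ lie in different parts of }A_t]\,dt$$

has expectation at most $(\alpha\ln2)\,c\cdot x$. With probability at least $1/2$ it is at most $(2\alpha\ln2)\,c\cdot x$, which is the bound used for it in Lemma 2. In that event, if no tested inequality were violated, the same computation would give $\Lambda(\pi)\le\frac{20}3\alpha\,c\cdot x$, a contradiction. □

## 5. The lower bound for single-row cuts

All our lower bounds use instances of one form. Let $A\subseteq V$, let $\mu\in R_+^A$ be nonzero, and let $M\ge\max_v\mu_v$. At each $v\in A$ we place a client of demand $M+\mu_v$ and two facilities of capacity $M$. The *free* facility has opening cost 0 and the *paid* facility has opening cost $f_v$.

**Lemma 3.** *A feasible solution opens a nonempty set $T$ of paid facilities, and its cost is at least $f(T)+\sum_{v\in A}\mu_v\,c(v,T)$.*

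*Proof.* The demand exceeds the free capacity, so $T\ne\emptyset$. Multiply $c_{ij}\ge c(j,T)-c(i,T)$ by $x_{ij}$ and sum. Open paid facilities have $c(i,T)=0$ and free facilities ship at most $M$. Hence $c\cdot x\ge\sum_v(M+\mu_v)c(v,T)-M\sum_vc(v,T)$. □

We describe points of $X_0$ by *plans* $(T,s,h,g)$, where $T\subseteq A$, the vectors $s,h,g$ are nonnegative, and $s_v=0$ for $v\notin T$. In a plan, all free facilities and the paid facilities in $T$ are open. The paid facility at $v$ sends $s_v$ to the client at $v$. The free facility at $v$ leaves $h_v$ units idle, sends $g_{vw}$ to the client at each $w\ne v$, and sends the rest of its capacity to the client at $v$.

If $s_v\le M$ and $h_v+\sum_wg_{vw}\le M$ for all $v$, the plan is a point of $X_0$. This point belongs to $X(\Phi)$ exactly when

$$\sum_v(s_v-h_v-\mu_v)\Phi_v+\sum_{v,w}g_{vw}(\Phi_w-\Phi_v)=0. \tag{9}$$

To produce a point of $P_k$, we construct for every $\Phi$ a random point of $X(\Phi)$ whose mean does not depend on $\Phi$.

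Now suppose that $V$ is not $\alpha$-separable, and let $\Delta,A,\omega$ satisfy (4) but admit no random partition as in Definition 1. Call $R\subseteq A$ *light* if $\omega(R)\le1$. Singletons are light. The set $A$ is not, since otherwise the trivial partition would do. Let $\delta(R)$ be the set of unordered pairs in $A$ with exactly one element in $R$.

**Lemma 4.** *There are nonnegative weights $a_e$ on the pairs $e$ of $A$, and $\mu\in R_+^A$, such that*

$$\mu(R)\le a(\delta(R))\ \text{ for all light }R,\qquad\sum_ea_ec_e<\Delta\,\mu(A)/\alpha. \tag{10}$$

*Proof.* The vectors of separation probabilities of random partitions into light sets form a polytope. It is disjoint from the set of vectors that are at most $\alpha c/\Delta$. A separating hyperplane gives $a\ge0$ such that every partition into light sets separates pairs of total weight more than $(\alpha/\Delta)\sum_ea_ec_e$.

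Let $\mu\ge0$ maximize $\mu(A)$ subject to the first condition in (10). By duality, there are numbers $\xi_R\ge0$, indexed by the light sets, with $\sum_{R\ni v}\xi_R\ge1$ for all $v$ and $\sum_R\xi_R\,a(\delta(R))=\mu(A)$.

As in Kleinberg and Tardos [17], draw light sets independently with probabilities proportional to $\xi$, and assign each site to the first set that contains it. The parts are light. A pair $e$ can be separated only if the first set that meets it contains just one of its elements. This has probability at most $\sum_{R:e\in\delta(R)}\xi_R$, because the sets that meet $e$ have total weight at least 1. So the expected separated weight is at most $\mu(A)$, which proves the second condition. □

**Theorem 3.** *If $\alpha\ge1$ and $V$ is not $\alpha$-separable, then some instance on $V$, with equal capacities, has gap at least $\alpha/4$ for $P_1$.*

*Proof.* Take $a$ and $\mu$ from Lemma 4 and let $H=\mu(A)>0$. Use the instance above with $f_v=\Delta\,\mu(B_A(v,\Delta))$ and with $M$ to be chosen below.

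For any nonempty $T\subseteq A$, the sites within distance $\Delta$ of $T$ have total $\mu$-weight at most $f(T)/\Delta$, and every other site has $c(v,T)>\Delta$. By Lemma 3, $\mathrm{OPT}\ge\Delta H$.

Put $y_v=\max\{\omega_v,1/(\alpha|A|)\}\le1$. Consider the fractional point in which the paid facility at $v$ is open to the extent $y_v$ and the other quantities of a plan are

$$\bar s_v=\mu_v+Hy_v,\qquad\bar h_v=Hy_v,\qquad\bar g_{vw}=\bar g_{wv}=a_{vw}. \tag{11}$$

By (4), its opening cost is $\Delta\sum_v\mu_v\,y(B_A(v,\Delta))\le2\Delta H/\alpha$. By (10), its transportation cost is at most $2\Delta H/\alpha$. It remains to show that it belongs to $P_1$.

Fix $\Phi\in R^A$ and write $\Phi=\Phi^+-\Phi^-$ for its positive and negative parts. For each sign, let

$$G^\pm=\sum_{\{v,w\}}a_{vw}|\Phi^\pm_v-\Phi^\pm_w|,\qquad t^\pm=\max\{t\ge0:\ y(\{v:\Phi_v^\pm\ge t\})\ge1\}.$$

The maximum exists because $y(A)\ge\omega(A)>1$. For $t\ge t^\pm$, the set $\{v:\Phi_v^\pm>t\}$ has $y$-weight less than 1 and is therefore light. Integrating the first condition of (10) over these sets gives $\sum_v\mu_v\max\{\Phi^\pm_v-t^\pm,0\}\le G^\pm$. Hence

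$$\sum_v\mu_v\Phi_v^\pm\le t^\pm H+G^\pm. \tag{12}$$

First, we choose $T$ and $s$. Those sets $\{v:\Phi^\pm_v\ge t^\pm\}$ for which $t^\pm>0$ are disjoint, and each has $y$-weight at least 1. Place half-open intervals of lengths $y_v$ end to end on the line, so that each of these sets is consecutive. Let $T$ consist of the sites whose intervals meet a uniformly random translate of the integers. Then $\Pr[v\in T]=y_v$, and $T$ always meets each of these sets.

Put $s_v=\mu_v/y_v+H$ for $v\in T$, so that $\mathbb E\,s=\bar s$, and let

$$Y^\pm=\sum_v(s_v-\mu_v)\Phi_v^\pm+G^\pm.$$

We always have $\sum_vs_v\Phi^\pm_v\ge t^\pm H$, so $Y^\pm\ge0$ by (12). Moreover, $\mathbb E\,Y^\pm=H\,y\cdot\Phi^\pm+G^\pm$, which is positive unless $\Phi^\pm=0$. Let $\rho^\pm=Y^\pm/\mathbb E\,Y^\pm$, with $\rho^\pm=1$ if $\Phi^\pm=0$. These are nonnegative random variables of mean 1.

Second, we use idle capacity and shipments between sites to satisfy (9). Let $h_v=\rho^+Hy_v$ if $\Phi_v\ge0$, and $h_v=\rho^-Hy_v$ otherwise. Let $G=G^++G^-$, and note that $G=\sum_{\{v,w\}}a_{vw}|\Phi_v-\Phi_w|$. If $G=0$, let $g=\bar g$. Otherwise let

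$$g_{vw}=\begin{cases}a_{vw}(G^++\rho^-G^-)/G&\Phi_w>\Phi_v\\ a_{vw}(\rho^+G^++G^-)/G&\Phi_w<\Phi_v\\ a_{vw}&\Phi_w=\Phi_v.\end{cases}$$

Then $\mathbb E\,h=\bar h$ and $\mathbb E\,g=\bar g$. The left side of (9) is the sum of

$$\begin{aligned}\sum_v(s_v-\mu_v)\Phi_v&=(Y^+-G^+)-(Y^--G^-),\\ -\sum_vh_v\Phi_v&=-\rho^+H\,y\cdot\Phi^++\rho^-H\,y\cdot\Phi^-,\\ \sum_{v,w}g_{vw}(\Phi_w-\Phi_v)&=(1-\rho^+)G^+-(1-\rho^-)G^-.\end{aligned}$$

This sum equals $(Y^+-\rho^+\mathbb E\,Y^+)-(Y^--\rho^-\mathbb E\,Y^-)=0$.

Finally, we choose $M$. Let $\eta=\min_vy_v>0$. Then $s_v\le2H/\eta\le(2/\eta^2)Hy_v$, and so $\rho^\pm\le2/\eta^2$. Thus $s$, $h$ and $g$ are bounded independently of $\Phi$ and $T$, and one sufficiently large $M$ makes all our plans points of $X_0$. For this $M$, the point (11) lies in $\mathrm{conv}\,X(\Phi)$ for every $\Phi$. □

## 6. Multi-row cuts and branching

Let $V=\{0,1\}^m$, let $n=2^m$, and let $E$ be the edge set of the cube. Fix integers $b,k\ge1$ and put $q=2^b$. Throughout this section we assume that

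$$kq^4\le n. \tag{13}$$

Fixing the last $m-b$ coordinates partitions $V$ into subcubes of $q$ vertices, which we call *blocks*. Let $\mathcal B$ be any family of blocks. Choose a vertex $v_B$ from each $B\in\mathcal B$, uniformly and independently, and let $T$ be the set of chosen vertices. For vectors $\Phi_v$, $v\in V$, put

$$Y(\Phi)=\sum_{B\in\mathcal B}\Big(q\,\Phi_{v_B}-\sum_{v\in B}\Phi_v\Big).$$

This random vector has mean 0. It is the error in the aggregated rows when each vertex of $B$ needs one more unit and all $q$ units are delivered at $v_B$. We show that small shipments along the edges of the cube suffice to cancel it.

We use two classical results. The edge-isoperimetric inequality [14] states that at least $|R|\log_2(n/|R|)$ edges leave a nonempty set $R\subseteq V$. John's theorem [15] implies that for every seminorm $\|\cdot\|$ on a space of dimension at most $k$, there is a seminorm $|\cdot|$, given by a positive semidefinite quadratic form, with $\|\cdot\|\le|\cdot|\le\sqrt k\,\|\cdot\|$.

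**Lemma 5.** *If the vectors $\Phi_v$ lie in a seminormed space of dimension at most $k$, then*

$$\mathbb E\,\|Y(\Phi)\|\le\frac4b\sum_{vw\in E}\|\Phi_v-\Phi_w\|.$$

*Proof.* Let $G$ be the sum on the right. Join each ordered pair of vertices by the path that changes the differing coordinates from left to right. Every edge lies on $n$ of these paths, so $\sum_{v,w\in V}\|\Phi_v-\Phi_w\|\le nG$. Since $Y(\Phi)$ is unchanged when all $\Phi_v$ are translated by the same vector, we may assume that $\sum_v\|\Phi_v\|\le G$. The case $G=0$ is now trivial.

Let $r=qG/n$. For $t\ge r$, the set $R_t=\{v:\|\Phi_v\|>t\}$ has at most $n/q$ elements, so at least $b|R_t|$ edges leave it. Integrating over $t\ge r$ gives

$$\sum_v\max\{\|\Phi_v\|-r,0\}\le G/b.$$

Write $\Phi=\Phi'+\Phi''$, where $\Phi'_v=r\Phi_v/\max\{r,\|\Phi_v\|\}$. Then $\|\Phi''_v\|=\max\{\|\Phi_v\|-r,0\}$, and the triangle inequality gives

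$$\mathbb E\,\|Y(\Phi'')\|\le2\sum_v\|\Phi''_v\|\le2G/b.$$

The vector $Y(\Phi')$ is a sum of at most $n/q$ independent terms of mean 0, and $|\Phi'_v|\le\sqrt k\,r$. By (13),

$$\mathbb E\,|Y(\Phi')|^2\le\frac nq\,q^2kr^2=\frac{kq^3}n\,G^2\le\frac{G^2}q.$$

Hence $\mathbb E\,\|Y(\Phi')\|\le2^{-b/2}G\le2G/b$. □

A *flow* is a nonnegative vector $g$ indexed by the $nm$ arcs obtained by orienting each edge in both directions. Write $\partial g=\sum g_{vw}(\Phi_w-\Phi_v)$, where the sum is over all arcs.

**Lemma 6.** *For any vectors $\Phi_v\in R^k$, there is a flow $g$, depending on $T$, such that $\mathbb E\,g_{vw}=5/b$ on every arc and, for every $T$, we have $\partial g=-Y(\Phi)$ and $\sum g_{vw}\le7nmq$.*

*Proof.* Call a random flow *correcting* if $\partial g=-Y(\Phi)$ for every $T$. One example is the flow $g^0$ that sends one unit from $v_B$ to each vertex of $B$ along a shortest path, for all $B\in\mathcal B$. It is at most $q$ on each arc and at most $nm$ in total.

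First, we find a correcting flow with small mean. The vectors $(\mathbb E[g_{vw}+g_{wv}])_{vw\in E}$ of correcting flows form a nonempty polyhedron $K$. It is closed upward, since equal amounts may be added on opposite arcs. Suppose that the constant vector $4/b$ is not in $K$. Then some $\ell\in R_+^E$ satisfies $\min_{\kappa\in K}\ell\cdot\kappa>(4/b)\,\ell(E)$. On the span of the differences $\Phi_w-\Phi_v$, define the seminorm

$$\|\zeta\|=\min\Big\{\sum_{vw\in E}\ell_{vw}(g_{vw}+g_{wv}):\ g\ge0,\ \partial g=\zeta\Big\}.$$

Then $\|\Phi_v-\Phi_w\|\le\ell_{vw}$ for $vw\in E$. Minimizing separately for each $T$ shows that $\min_{\kappa\in K}\ell\cdot\kappa=\mathbb E\,\|Y(\Phi)\|$. Lemma 5, applied to the vectors $\Phi_v-\Phi_0$, bounds this by $(4/b)\,\ell(E)$, a contradiction. So there is a correcting flow $g$ with $\mathbb E[g_{vw}+g_{wv}]=4/b$ on every edge.

Second, we make it bounded. Its total has mean $2nm/b$, and so exceeds $2nmq$ with probability at most $1/(bq)$. Whenever this happens, replace $g$ by $g^0$. The new flow is correcting, has total at most $2nmq$, and has mean at most $5/b$ on each arc.

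Finally, add the deterministic flow $5/b-\mathbb E\,g_{vw}$. This does not change $\partial g$, because $\partial$ vanishes on constant flows and $\partial(\mathbb E\,g)=-\mathbb E\,Y(\Phi)=0$. It increases the total by at most $5nm$. □

A *$k$-row branch-and-cut tree* is a finite binary tree in which each internal node branches on $y_i=0$ or $y_i=1$ for a variable not yet fixed. The *bound* of a node is the minimum cost over $\bigcap_\Phi\mathrm{conv}\,X'(\Phi)$, where $X'(\Phi)$ consists of the points of $X(\Phi)$ that agree with the variables fixed at that node. Thus every $k$-row cut, global or local, is available at no charge.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that the following holds for $p\in\{1,2\}$ and all sufficiently large $m$. Let $n=2^m$ and $k=\lfloor n^{1-\varepsilon}\rfloor$. There is an instance on $\{0,1\}^m$ with the $\ell_p$ metric, having $n$ clients and $2n$ facilities of capacity $n^2$, such that*

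1. *the gap of $P_k$ is at least $\gamma m^{1/p}$;*
2. *every $k$-row branch-and-cut tree whose leaves all have bound greater than $\mathrm{OPT}/(\gamma m^{1/p})$ has at least $2^k$ leaves.*

*Proof.* Let $b=\lfloor\varepsilon m/4\rfloor$. Then (13) holds, and $b\ge\varepsilon m/5$ for large $m$. Use the instance of Section 5 with $A=V$, $\mu_v=1$, $f_v=q$ and $M=n^2$.

First, we bound OPT. Choose $\beta\in(0,1/2)$ with binary entropy at most $\varepsilon/8$, so that a Hamming ball of radius $\beta m$ has at most $2^{\varepsilon m/8}$ vertices. A solution that opens at least $nm/q$ paid facilities costs at least $nm$. If it opens fewer, then at most $(nm/q)2^{\varepsilon m/8}\le n/2$ vertices are within Hamming distance $\beta m$ of them, and Lemma 3 applies. In both cases the cost is at least $\frac n2(\beta m)^{1/p}$, so

$$\mathrm{OPT}\ge\tfrac12\,\beta\,n\,m^{1/p}. \tag{14}$$

Second, consider a node at which no free facility is fixed to 0 and at most $k$ paid facilities are fixed. We show that its bound is at most $27n/\varepsilon$.

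Choose a vertex $o$ whose paid facility is not fixed. Call a block *special* if it contains $o$ or a fixed paid facility, and let $\mathcal B$ be the family of the other blocks. Open all free facilities. In the special blocks, open the paid facility at $o$ and those fixed to 1, and let the one at $o$ send one unit to every client in these blocks. This costs at most $(k+1)q(m+1)$, which is at most $n$ for large $m$ by (13).

For $B\in\mathcal B$, open the paid facility at the random vertex $v_B$ and let it send $q$ units to its own client. Given $\Phi$, let the free facilities ship as in a plan with $h=0$ and with the flow $g$ of Lemma 6. Since $7nmq\le M$ for large $m$, this is a point of $X_0$. It agrees with the fixed variables and satisfies

$$\sum_j\big(x(F,j)-d_j\big)\Phi_j=Y(\Phi)+\partial g=0.$$

Its mean does not depend on $\Phi$, and therefore lies in $\bigcap_\Phi\mathrm{conv}\,X'(\Phi)$. Cube edges have length 1, so the cost of the mean is at most

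$$n+q|\mathcal B|+5nm/b\le27n/\varepsilon.$$

Let $\gamma=\beta\varepsilon/54$. By (14), $27n/\varepsilon\le\mathrm{OPT}/(\gamma m^{1/p})$. Applied to the root, this proves the first statement.

For the second, walk down the tree, choosing $y_i=1$ when $i$ is free and tossing a fair coin when $i$ is paid. A node reached with at most $k$ tosses has bound at most $27n/\varepsilon$, and so is not a leaf. Each leaf is therefore reached with probability at most $2^{-k}$, and there are at least $2^k$ leaves. □

**Corollary 3.** *For fixed $\varepsilon\in(0,1)$ and $1\le k\le n^{1-\varepsilon}$, the supremum of $\mathrm{gap}_k(V)$ over metric spaces with $n$ points is $\Theta(\log n)$, the same order as for the inequalities (3) alone.*

*Proof.* The upper bound follows from Proposition 1 and Corollary 1. For the lower bound, apply Theorem 4 with $p=1$ and $\varepsilon/2$ to the largest cube with at most $n$ vertices, and add unused sites. □

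## Appendix

The following proof uses the filtering and greedy rerouting ideas of Abrams et al. [2] and Kao [16].

*Proof of Lemma 1.* Let $r_j=2\sum_ic_{ij}z_{ij}/d_j$. At least half of the demand of $j$ is shipped over distance at most $r_j$. Delete the other shipments, scale the remaining ones so that they again total $d_j$, and put $y=2\hat y$. Writing $\ell_i=z(i,D)$, we now have

$$z_{ij}\le d_jy_i,\qquad\ell_i\le u_iy_i,\qquad y_i\le1/2,\qquad c_{ij}\le r_j\ \text{ whenever }z_{ij}>0. \tag{15}$$

Let $\psi_i=f_iy_i+\sum_jr_jz_{ij}$ and $\Psi=\sum_i\psi_i$. At this point $\Psi$ is twice the cost of the given fractional solution. We maintain (15), and the property that for every client either $z(F,j)\ge d_j/2$ or $z(F,j)=0$.

While $z\ne0$, choose a facility $i$ with $\ell_i>0$ that minimizes $\psi_i/\ell_i$, and put $a_j=z_{ij}/(2y_i)$. The maintained properties give $z_{ij}\le a_j\le z(F,j)$. We can therefore choose numbers $0\le a_{hj}\le z_{hj}$, $h\in F$, with $\sum_ha_{hj}=a_j$ and $a_{ij}=z_{ij}$. Let $\rho_h=\sum_ja_{hj}/\ell_h$, with $\rho_h=0$ if $\ell_h=0$. Then $0\le\rho_h\le1$ and $\rho_i=1$.

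Open $i$ and let it send $\sum_h\rho_hz_{hj}$ to each client $j$. For each $h$, multiply $y_h$ and all $z_{hj}$ by $1-\rho_h$. Then delete the remaining shipments of every client with $z(F,j)<d_j/2$. The maintained properties are preserved and $\ell_i$ becomes 0, so there are at most $|F|$ iterations.

We analyze one iteration in terms of the values at its start. Facility $i$ ships

$$\sum_h\rho_h\ell_h=\sum_ja_j=\frac{\ell_i}{2y_i}\le\frac{u_i}2.$$

The quantity $\Psi$ decreases by at least $\theta=\sum_h\rho_h\psi_h$, and the choice of $i$ gives

$$\theta\ge\frac{\psi_i}{\ell_i}\sum_h\rho_h\ell_h=\frac{f_i}2+\sum_jr_ja_j. \tag{16}$$

If $a_{hj}>0$, then $z_{hj}$ and $z_{ij}$ are both positive, so $c(i,h)\le2r_j$. The transportation cost of the iteration is therefore at most

$$\sum_{h,j}\rho_hz_{hj}\big(r_j+c(i,h)\big)\le\theta+\sum_{h,j}a_{hj}\,c(i,h)\le\theta+2\sum_jr_ja_j.$$

By (16), $f_i$ plus twice this cost is at most $6\theta$.

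At the end, every client has received more than half of its demand and every open facility uses at most half of its capacity. Scaling the shipments to each client by a factor of at most 2 gives a feasible solution. Its cost is at most six times the initial value of $\Psi$. □
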